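\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\try}{\textsc{try}}
\newcommand{\safe}{\textsc{safe}}

\title{On Optimal Termination Times of Best-Response Learning\\ with Inaccurate Policy Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent which must solve a task together with unknown agents can keep a belief over $K$ hypothesised policies (or types) and play a best response to it. Such beliefs are usually designed to identify the other agents. We ask instead which belief solves the task soonest. Suppose that the agent discounts by $\gamma$ and that every belief gives the task a value of at least $v$. Firstly, we show that any posterior which merely compares predicted and observed actions can need $\Omega(K^{1/3})$ steps, even if the types are correct. We propose a \emph{sceptical} posterior which makes no such comparison, and penalises each type by the value it promises. Secondly, we prove that this posterior solves the task in $O\big(\ln K/((1-\gamma)^2v)\big)$ expected steps against any pure, mixed or correlated distribution over the types. For large $K$, no controller improves on this order in $K$, $\gamma$ or $v$. The time remains logarithmic in $K$ if the types are inaccurate, up to the total variation error $(1-\gamma)v/(\gamma(1-v))$, and this threshold is exact.
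\end{abstract}

\section{INTRODUCTION}

Robots in improvised teams and programs which assist people have to work with agents whose behaviour they were never told. A practical approach is to write down a set of candidate behaviours, called types, to weigh them during the interaction, and to plan against the weighted set \citep{cm1999,bsk2011}. \emph{Harsanyi-Bellman Ad Hoc Coordination} (HBA) \citep{ar2013} is a general form of this approach.

\citet{ar2014} studied two aspects of HBA. They gave conditions under which three posteriors learn to predict the other agents or recover the distribution of their types. They also gave conditions under which HBA solves its task, meaning that it reaches a terminal state, although its types are inaccurate. The latter conditions compare the behaviour of HBA with that of an ideal agent which knows the true types. They do not say which posterior produces such behaviour, or what numerical error in the types is acceptable.

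In this paper, we treat the posterior as something to be designed for the task: \emph{which posterior makes HBA terminate soonest, and how inaccurate may the types then be?} Our first finding is that estimating the types is the wrong objective. The three known posteriors can keep HBA in a loop forever even when the types are correct, and every posterior which ignores the task can need time polynomial in the number $K$ of types. We propose a posterior which lowers the weight of a type in proportion to how well that type expects things to go. For arbitrary bounded payoffs, it ensures that HBA collects nearly as much as it expects to collect (Theorem~\ref{theo:main}).

Our second finding is that this posterior is optimal. Let $v$ be a lower bound on the value of the task under all beliefs, and let
\begin{equation}\label{eq:p}
 p=\frac{(1-\gamma)\,v}{\gamma\,(1-v)} .
\end{equation}
Suppose that in each step the other agents are within total variation distance $p/2$ of some fixed mixture of the types. Then the best expected termination time that can be guaranteed is
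\[
 \Theta\!\left(\frac{\ln K}{(1-\gamma)^2\,v}\right),
\]
and HBA attains it with the new posterior. The upper bound holds for all parameters and does not depend on the numbers of states and actions or on the memory of the types. The lower bound applies to all controllers, for $\gamma\ge 3/4$, small $v$, and $K$ at least polynomial in $1/((1-\gamma)v)$. Termination in $O(\ln K)$ time persists for every error below $p$, while at error $p$ it can be impossible.

\section{RELATED WORK}

The closest works are \citep{ar2014} and its extension \citep{acr2016}, from which we take the model, the algorithm and the task objective. Their termination guarantees assume a relation between HBA and the ideal agent, such as probabilistic bisimulation. Ours assume a bound on the prediction error, and the guarantee is an explicit number of steps. Merging results \citep{kl1993} are asymptotic and require the truth to have positive prior weight. \citet{swtd2026} bound the Bayesian regret of posterior sampling over types, for episodic problems with fixed types.

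A mixed type distribution defines a linear mixture model of dimension $K$. \citet{mhwg2022} study goal reaching in such models and obtain regret bounds polynomial in the dimension, along with a lower bound linear in it. They compete with the optimal policy of an exactly specified model and need no bound $v$, so their problem differs from ours. \citet{ws2026} show that, in average-reward problems, online learning secures the smallest optimal gain in a set of models, and they study the transient loss. Corollary~\ref{cor:payoff} implies a guarantee of this kind for a weaker, discounted benchmark, with a cost logarithmic in $K$. \citet{vobl2020} guarantee goal reaching with one inaccurate model in deterministic domains, in time depending on the number of states.

Our posterior is an instance of exponential weights played against a best response \citep{fs1999}, and our relative entropy potential comes from that work. No-regret model learning against a planner appears in \citep{rb2012,vssbc2023}, and losses based on value functions appear in \citep{fbn2017,ajswy2020}. These methods fit a model to observed transitions, whereas our loss is the predicted value itself. In this respect it resembles search theory \citep{s1975}, where a hypothesis loses weight according to how strongly it predicted a success which has not occurred.

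Our analysis uses three further known ideas: second-order bounds for exponential weights \citep{cms2007}, the control of slowly changing plans \citep{ekm2009}, and the link between squared values and variance \citep{amk2013}. To our knowledge, the posterior, the way in which one quadratic term pays for both learning and replanning, and the bounds on termination time are new.

\section{PRELIMINARIES}

\subsection{MODEL}

We use stochastic Bayesian games \citep{ar2013}, seen from the controlled player $i$.

\begin{definition}
A \emph{game} has a countable state space $S$ with initial state $s^0$, finite action sets $A_i$ for player $i$ and $A_{-i}$ for the other players jointly, a transition function $T$, and a payoff function $u(s,a)\in[0,1]$ for player $i$. After the history $H^t=\langle s^0,a^0,\dots,s^t\rangle$, player $i$ chooses $a_i^t$, and the other players independently of this choice draw $a^t_{-i}$ from a distribution $\rho(H^t)$. Player $i$ receives $u_t=u(s^t,a^t)$, and $s^{t+1}$ is drawn from $T(s^t,a^t,\cdot)$.
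\end{definition}

In the original model, a joint type is drawn afresh in each step from a \emph{type distribution} $\Delta$, and $\rho(H)$ is the resulting mixture of action distributions. We allow $\rho$ to be arbitrary.

\begin{definition}
A game is a \emph{task} if it has a set of absorbing \emph{terminal} states, the payoff is $1$ in these states, and it is $0$ elsewhere. The \emph{termination time} $\tau$ is the first $t$ for which $s^t$ is terminal.
\end{definition}

\subsection{ASSUMPTIONS}

\begin{assumption}
Player $i$ observes the history and knows all elements of the game except $\rho$.
\end{assumption}

\begin{assumption}
The user supplies a set $\Theta^*$ of $K$ joint types for the other players. Each $\theta\in\Theta^*$ assigns to each history $H$ a distribution $\pi_\theta(H)$ over $A_{-i}$.
\end{assumption}

A \emph{belief} $b$ is a distribution over $\Theta^*$, and its prediction is $\pi_b(H)=\sum_\theta b(\theta)\pi_\theta(H)$. Beliefs may correlate the types of different players. If $\Theta^*$ is a product of individual type spaces $\Theta_j^*$, then $\ln K=\sum_{j\ne i}\ln|\Theta^*_j|$.

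\begin{assumption}
The discount factor satisfies $0<\gamma<1$. We write $\lambda=1-\gamma$.
\end{assumption}

\subsection{ALGORITHM}

The \emph{value} $V_b$ of a belief $b$ is the unique bounded solution of
\begin{equation}\label{eq:bellman}
 V_b(H)=\max_{a_i}\ \E\big[\lambda\,u(s,a)+\gamma\,V_b(\langle H,a,s'\rangle)\big],
\end{equation}
where $s$ is the last state of $H$, $a=(a_i,a_{-i})$, $a_{-i}\sim\pi_b(H)$ and $s'\sim T(s,a,\cdot)$. The factor $\lambda$ normalises values to $[0,1]$. In a task, $V_b(H)$ is the largest expectation of $\gamma^{\text{time to termination}}$ under the prediction $\pi_b$. This agrees with the objective of \citet{ar2014}, who pay a single unit on termination.

A \emph{posterior} is any rule which selects a belief $b_t$ at time $t$, starting from a prior $b_0=P$ with full support. At time $t$, HBA picks uniformly among the maximisers of \eqref{eq:bellman} for $b=b_t$ and $H=H^t$. We write $V_t=V_{b_t}(H^t)$. As in \citep{ar2014}, planning is exact and holds the belief fixed. A later variant \citep{acr2016} updates the belief within the planning step. Our upper bounds concern the former version, and the lower bounds in Theorems~\ref{theo:blind} and~\ref{theo:lower} apply to both.

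We describe a type space by two numbers:

\begin{definition}
The \emph{inaccuracy} of $\Theta^*$ is
\[
 \epsilon=\min_{q}\ \sup_H\ \TV\big(\rho(H),\pi_q(H)\big),
\]
where $q$ ranges over beliefs and $\TV$ is total variation distance. We say that $\Theta^*$ has \emph{confidence} $v$ if $V_b(H)\ge v$ for all beliefs $b$ and histories $H$.
\end{definition}

The inaccuracy is zero whenever the true types are in $\Theta^*$, whatever their distribution $\Delta$. Confidence does not involve $\rho$, so the user can assess it beforehand. It says that HBA always sees some way to finish, although different beliefs may suggest different ways, and most of them may be illusory. The number $p$ in \eqref{eq:p} has a simple meaning: a task which ends with probability $p$ in each step has value $\gamma p/(\lambda+\gamma p)=v$.

\section{CHOOSING THE POSTERIOR}

We first show that posteriors which only estimate the types can fail or be slow even at inaccuracy zero. We then introduce our alternative.

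\subsection{PRODUCT AND SUM POSTERIORS}

The \emph{product} and \emph{sum} posteriors multiply the prior weight of a type by, respectively, the product and the sum of the probabilities which it gave to the observed actions. With two players, the \emph{correlated} posterior of \citet{ar2014} equals the sum posterior. The next two examples attach a task to failures of estimation like those noted in that work.

Both use uniform priors and a single non-terminal state. The other player has actions A, B and C. HBA can play \safe, which terminates with probability $1/12$, or \try, which terminates exactly if C is played. Thus the confidence is positive, and HBA plays \try\ whenever it gives C a probability above $1/12$.

\begin{example}\label{ex:sum}
Let $\theta_A$ always play A, let $\theta_{AC}$ play A and C equally often, and let $\theta_A$ be the true type. The sum posterior gives $\theta_{AC}$ weight $1/2$ at $t=0$ and weight $1/3$ afterwards. Hence, HBA always gives C probability at least $1/6$ and never terminates.
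\end{example}

\begin{example}\label{ex:product}
Let $\theta_A$ and $\theta_B$ always play A and B, respectively, with $\Delta(\theta_A)=\Delta(\theta_B)=1/2$. Let a third type play A, B, C with probabilities $1/4,1/4,1/2$. The product posterior gives C probability $1/6$ at $t=0$ and $1/10$ at $t=1$. With probability $1/2$ the first two observed actions differ. In that case only the third type survives, and HBA never terminates.
\end{example}

\subsection{TASK-BLIND POSTERIORS}

One might hope to repair these examples with a better estimator, such as a Bayesian posterior over all type distributions. The following class contains such estimators, as well as the three posteriors above:

\begin{definition}
A posterior is \emph{task-blind} if $b_t$ is a function of the prior, the observed actions $a_{-i}^0,\dots,a_{-i}^{t-1}$, the predictions $\pi_\theta(H^0),\dots,\pi_\theta(H^t)$ of all types, and private random bits.
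\end{definition}

We can show that every such posterior needs polynomial time in some task:

\begin{theorem}\label{theo:blind}
Let $\gamma=1/2$ and $K=m^3$ for an integer $m\ge2$. For every task-blind posterior, there is a finite task with $K$ types, confidence $1/3$ and inaccuracy $0$ in which HBA has $\E[\tau]\ge K^{1/3}/6$.
\end{theorem}

\begin{proof}
The other player has actions $[K]=\{1,\dots,K\}$, and type $\theta$ always plays $\theta$. For a set $Q\subseteq[K]$ of size $m^2$, let $\Delta$ be uniform on $Q$. The non-terminal state is the set $D$ of actions which the other player has used so far. The action \safe\ terminates with probability $1/2$. The action \try\ terminates exactly if the other player's action lies outside $Q\setminus D$.

Always playing \safe\ has value $1/3$, so all non-terminal values lie in $[1/3,1/2]$. Put $x=b(Q\setminus D)$. Then \try\ is worth at least $\gamma(1-2x/3)$ and \safe\ is worth at most $3\gamma/4$. Therefore, HBA plays \safe\ only if $x\ge3/8$.

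Draw $Q$ uniformly, and draw an infinite sequence of actions independently and uniformly from $Q$. Since the posterior is task-blind, this defines $D_t$ and $b_t$ for all $t$, regardless of termination. Given the first $t$ actions and the random bits, $b_t$ is fixed, while $Q\setminus D_t$ is a uniform subset of $[K]\setminus D_t$ of size $m^2-|D_t|$. Hence
\[
 \E\big[b_t(Q\setminus D_t)\big]\le\E\left[\frac{m^2-|D_t|}{K-|D_t|}\right]\le\frac1m .
\]
Termination in step $t$ requires either a successful \safe\ or a repeated action of the other player. By Markov's inequality, it has probability at most $4/(3m)+t/m^2$. Summing over $t<n=\lfloor m/3\rfloor$ gives $\Prob(\tau\le n)\le 4/9+1/18=1/2$. This bound then holds for some fixed $Q$, for which $\E[\tau]\ge(n+1)/2\ge m/6$.
\end{proof}

\subsection{SCEPTICAL POSTERIOR}

In each of these failures, HBA keeps trusting types which promise progress that does not come. This suggests charging the types for their promises. Once HBA has chosen $a_i^t$, call $(a_{-i},s')$ the \emph{outcome} of the step, and let
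\[
 Z_t=\lambda\,u(s^t,a)+\gamma\,V_{b_t}(\langle H^t,a,s'\rangle)\in[0,1],\qquad a=(a_i^t,a_{-i}),
\]
be the value which HBA attaches to it.

\begin{definition}
Let $0<\alpha\le1$, $\varphi(z)=z+\alpha z^2/8$ and $\eta=\alpha\lambda/16$. The \emph{sceptical posterior} with parameter $\alpha$ is given by
\begin{equation}\label{eq:sceptical}
 b_{t+1}(\theta)\ \propto\ b_t(\theta)\,e^{-\eta g_t(\theta)},\qquad g_t(\theta)=\E_\theta\big[\varphi(Z_t)\big],
\end{equation}
where $\E_\theta$ averages over outcomes with $a_{-i}\sim\pi_\theta(H^t)$ and $s'\sim T(s^t,a,\cdot)$.
\end{definition}

The values $Z_t$ are by-products of planning, so the update costs one step of lookahead per type. Note that $b_{t+1}$ does not depend on what the other players actually do at time $t$. Their actions matter only through the histories at which the types are later consulted.

The main difficulty is that HBA abandons its plan whenever the belief changes. We first bound the value which can be lost in this way. Here, $\KL$ denotes relative entropy.

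\begin{lemma}\label{lem:stable}
For all beliefs $b,b'$, histories $H$ and $x>0$,
\[
 V_{b'}(H)\ \ge\ (1-x)\,V_b(H)-\frac{\KL(b\,\|\,b')}{2\lambda x}.
\]
\end{lemma}

\begin{proof}
Fix a policy of player $i$ which is optimal for $b$. Draw $N$ with $\Prob(N=k)=\lambda\gamma^{k-1}$ for $k\ge1$, and draw $\theta_1,\dots,\theta_N$ independently from $b$. Play $N$ steps from $H$, with the other players following $\theta_k$ in step $k$, and let $X\in[0,1]$ be the payoff in the last step. Then $\E[X]=V_b(H)$. If the types are drawn from $b'$ and the policy is kept, then the corresponding expectation satisfies $\E'[X]\le V_{b'}(H)$.

The two experiments differ only in the law of the types. By the chain rule, their relative entropy is $R=\E[N]\,\KL(b\|b')=\KL(b\|b')/\lambda$. The Donsker--Varadhan inequality states that $\E[f]\le R+\ln\E'[e^f]$ for bounded $f$. For $y>0$, we have $e^{yX}\le1+(e^y-1)X$, and so
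\[
 y\,V_b(H)\le R+(e^y-1)\,V_{b'}(H).
\]
Divide by $e^y-1$, use $y/(e^y-1)\ge1-y/2$ and $e^y-1\ge y$, and set $y=2x$.
\end{proof}

We can now show that HBA collects almost all of the payoff which it expects, apart from a term for inaccuracy and a cost which does not grow with time. No confidence is assumed.

\begin{theorem}\label{theo:main}
Let HBA use the sceptical posterior in any game. Let $q$ be any belief, let $\epsilon_t=\TV(\rho(H^t),\pi_q(H^t))$, and let $\nu$ be a bounded stopping time. Let $w$ be a constant such that, for each $t<\nu$, the values of $Z_t$ over all outcomes lie in an interval of length $w$. (One can always take $w=1$.) Then
\begin{equation}\label{eq:main}
 \Big(1-\frac\alpha4\Big)\,\E\sum_{t<\nu}V_t\ \le\ \Big(1+\frac\alpha4\Big)\,\E\sum_{t<\nu}\Big(u_t+\frac{w\,\epsilon_t}{\lambda}\Big)+\frac{9}{8\lambda}+\frac{16\,\KL(q\,\|\,P)}{\alpha\lambda^2}.
\end{equation}
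\end{theorem}

\begin{proof}
Put $c=1+\alpha/4\le5/4$ and $\omega=\alpha\lambda/4$, so that $\gamma\le1-\omega$. On $[0,1]$, the function $\varphi$ is convex, increasing and $c$-Lipschitz, with $z\le\varphi(z)\le cz$ and $\varphi(z)\le9/8$. We track the potential
\[
 \Psi_t=\gamma\,\varphi(V_t)-\frac{1-\omega}{\eta}\,\KL(q\,\|\,b_t).
\]
Fix $t<\nu$ and condition on $H^t$ and $a_i^t$. This determines $b=b_t$, $b'=b_{t+1}$, $g=g_t$ and $V=V_t$. Write $Z=Z_t$, $J=\KL(b\|b')$ and $\langle b,g\rangle=\sum_\theta b(\theta)g(\theta)$. Let $\E_\rho$ denote the true expectation over outcomes, and let $\sigma^2$ be the variance of $Z$ under the prediction $\pi_b$.

\emph{Step 1: prediction.} Since $a_i^t$ is a maximiser in \eqref{eq:bellman}, $Z$ has mean $V$ under $\pi_b$. Hence
\begin{equation}\label{eq:pred}
 \langle b,g\rangle=\varphi(V)+\alpha\sigma^2/8 .
\end{equation}
The expectation of $\varphi(Z)$ under $\pi_q$ is $\langle q,g\rangle$, and $\varphi(Z)$ ranges over an interval of length at most $cw$. Hence
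\begin{equation}\label{eq:tv}
 \E_\rho[\varphi(Z)]\ge\langle q,g\rangle-cw\epsilon_t .
\end{equation}

\emph{Step 2: updating.} Let $C=\sum_\theta b(\theta)e^{-\eta g(\theta)}$. By \eqref{eq:sceptical}, we have $J=\eta\langle b,g\rangle+\ln C$ and $\KL(q\|b')-\KL(q\|b)=\eta\langle q,g\rangle+\ln C$. Therefore,
\begin{equation}\label{eq:kl}
 \KL(q\|b)-\KL(q\|b')=\eta\,\langle b-q,g\rangle-J .
\end{equation}
Furthermore, $J=\ln\sum_\theta b(\theta)e^{-\eta(g(\theta)-\langle b,g\rangle)}$. The exponents are at most $1$, and $e^y\le1+y+y^2$ for $y\le1$. Thus $J$ is at most $\eta^2$ times the variance of $g(\theta)$ for $\theta\sim b$. As $g(\theta)$ is the conditional expectation of $\varphi(Z)$ given $\theta$, this variance is at most that of $\varphi(Z)$ under $\pi_b$. The Lipschitz bound then gives
\begin{equation}\label{eq:J}
 J\le\eta^2c^2\sigma^2 .
\end{equation}

\emph{Step 3: replanning.} For any outcome, let $Y=V_b(H^{t+1})$ and $Y'=V_{b'}(H^{t+1})=V_{t+1}$. Lemma~\ref{lem:stable} with $x=\omega/c$ gives $Y-Y'\le\omega Y/c+cJ/(2\lambda\omega)$. The right side is non-negative and $\varphi$ is increasing and $c$-Lipschitz, so
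\[
 \varphi(Y')\ \ge\ \varphi(Y)-\omega Y-\frac{c^2J}{2\lambda\omega}\ \ge\ (1-\omega)\,\varphi(Y)-\frac{c^2J}{2\lambda\omega}.
\]
Convexity gives $\lambda\varphi(u_t)+\gamma\varphi(Y)\ge\varphi(Z)$. Using $\gamma\le1-\omega$, we obtain
\begin{equation}\label{eq:replan}
 \lambda\,\varphi(u_t)+\gamma\,\varphi(V_{t+1})\ \ge\ (1-\omega)\Big(\varphi(Z)-\frac{c^2J}{2\lambda\omega}\Big).
\end{equation}

\emph{Step 4: drift.} We combine \eqref{eq:pred}, \eqref{eq:tv}, \eqref{eq:kl} and \eqref{eq:replan}. The unknown term $\langle q,g\rangle$ cancels, leaving
\[
 \E_\rho\big[\Psi_{t+1}-\Psi_t+\lambda\varphi(u_t)\big]\ \ge\ (1-\omega)\Big(\varphi(V)-cw\epsilon_t+\frac{\alpha\sigma^2}{8}-\frac J\eta-\frac{c^2J}{2\lambda\omega}\Big)-\gamma\varphi(V).
\]
We have $\eta\le\alpha/16$ and $\eta^2/(2\lambda\omega)=\alpha/128$. By \eqref{eq:J} and $c^2\le25/16$,
\[
 \frac J\eta+\frac{c^2J}{2\lambda\omega}\ \le\ \alpha\sigma^2c^2\Big(\frac1{16}+\frac{c^2}{128}\Big)\ \le\ \frac{\alpha\sigma^2}{8}.
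\]
Finally, $1-\omega-\gamma=(1-\alpha/4)\lambda$, $\varphi(V)\ge V$ and $\varphi(u_t)\le cu_t$. It follows that
\[
 \E_\rho\big[\Psi_{t+1}-\Psi_t+\lambda cu_t\big]\ \ge\ (1-\alpha/4)\,\lambda V_t-cw\epsilon_t .
\]
Each $\Psi_t$ is bounded, since $\KL(q\|b_t)$ changes by at most $9\eta/8$ per step. We may therefore sum over $t<\nu$ and take expectations. Using $\Psi_\nu-\Psi_0\le9/8+\KL(q\|P)/\eta$ and dividing by $\lambda$ gives \eqref{eq:main}.
\end{proof}

Step 4 explains the quadratic term in $\varphi$. The belief moves appreciably only when the value of the outcome is uncertain. In exactly those steps, the quadratic term yields a surplus $\alpha\sigma^2/8$, which covers the costs of both updating and replanning.

Although our focus is on tasks, the theorem also gives a guarantee for general payoffs:

\begin{corollary}\label{cor:payoff}
Let $K\ge2$, let $P$ be uniform, and let $\beta=\lambda^{-1}\sqrt{32\ln K/n}$ for a horizon $n$. With $\alpha=\min\{1,\beta\}$ and inaccuracy $\epsilon$,
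\[
 \frac1n\,\E\sum_{t<n}u_t\ \ge\ \frac1n\,\E\sum_{t<n}V_t-\frac\epsilon\lambda-\frac{9}{8\lambda n}-\beta .
\]
\end{corollary}

\begin{proof}
The claim is trivial if $\beta>1$. Otherwise, apply \eqref{eq:main} with $\nu=n$, $w=1$ and a belief $q$ which attains the inaccuracy. Divide by $(1+\alpha/4)n$, and use $(1-\alpha/4)/(1+\alpha/4)\ge1-\alpha/2$, $V_t\le1$ and $\KL(q\|P)\le\ln K$.
\end{proof}

\section{SOLVING THE TASK}

From here on, the game is a task with a non-terminal initial state, the prior is uniform, and $p$ is defined from the confidence $v$ by \eqref{eq:p}.

\subsection{TERMINATION GUARANTEES}

Before termination HBA collects no payoff, so Theorem~\ref{theo:main} limits how long it can keep expecting any:

\begin{theorem}\label{theo:upper}
Let $\Theta^*$ have confidence $v>0$ and inaccuracy at most $(1-\alpha)p$. If HBA uses the sceptical posterior with parameter $\alpha$, then
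\[
 \E[\tau]\ \le\ B(\alpha):=\frac{9}{4\alpha\lambda v}+\frac{32\ln K}{\alpha^2\lambda^2v}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{theo:main} with $\nu=\min\{\tau,n\}$ and a belief $q$ which attains the inaccuracy. For $t<\nu$, we have $u_t=0$, $V_t\ge v$ and $Z_t\in[\gamma v,\gamma]$. Thus we can take $w=\gamma(1-v)$, and then $w\epsilon_t/\lambda\le(1-\alpha)v$. Since
\[
 (1-\alpha/4)-(1+\alpha/4)(1-\alpha)\ge\alpha/2,
\]
we obtain $\frac{\alpha v}{2}\,\E[\nu]\le\frac{9}{8\lambda}+\frac{16\ln K}{\alpha\lambda^2}$. Now let $n\to\infty$.
\end{proof}

With $\alpha=1$, HBA therefore solves the tasks in Examples~\ref{ex:sum} and~\ref{ex:product}. It solves those of Theorem~\ref{theo:blind} in at most $14+384\ln K$ expected steps, which is exponentially faster in $K$ than the worst case of any task-blind posterior.

The posterior does not use $v$, and the user need not choose $\alpha$ either:

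\begin{corollary}\label{cor:free}
There is a single posterior, tuned only to $\gamma$, such that $\E[\tau]<\infty$ whenever $\epsilon<p$, and $\E[\tau]\le128\,B(1/2)$ whenever $\epsilon\le p/2$.
\end{corollary}

\begin{proof}
In phase $k=1,2,\dots$, restart the sceptical posterior from the uniform prior and run it for $2^k$ steps. Use $\alpha_k=1/2$ for even $k$ and $\alpha_k=1/k$ for odd $k$. Theorem~\ref{theo:upper} applies from any history. Hence, if $\epsilon\le(1-\alpha_k)p$, the conditional probability that phase $k$ ends without termination is at most $B(\alpha_k)/2^k$.

If this probability is at most $1/8$ for $k=k_0,k_0+2,\dots$, then
\[
 \E[\tau]\le\sum_{r\ge0}8^{-r}\,2^{k_0+2r+1}=2^{k_0+2}.
\]
If $\epsilon<p$, any sufficiently large odd $k_0$ qualifies, because $B(1/k)=O(k^2)$. If $\epsilon\le p/2$, the least even $k_0$ with $2^{k_0}\ge8B(1/2)$ qualifies, and it satisfies $2^{k_0}\le32B(1/2)$.
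\end{proof}

The confidence assumption deserves comment. In a finite game whose types depend only on the current state, some $v>0$ exists provided that each user-defined type allows a path from every state to a terminal state. Indeed, $V_b$ is then positive and continuous in $b$. However, $v$ may itself decrease as types are added, and our bounds are logarithmic in $K$ for fixed $v$.

It is not enough to bound the values of single types. Suppose that player $i$ names a type in each step, and that the other player ends the game in the next step exactly if it was named correctly. Then each single type has value at least $\gamma^2$, but any controller needs $K/2$ steps on average.

Without any confidence, Theorem~\ref{theo:main} still gives $\E\sum_{t<\tau}V_t<\infty$ at inaccuracy zero. So, almost surely, HBA either solves the task or its estimate $V_t$ tends to zero.

\subsection{CRITICAL TYPE SPACES}

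\citet{ar2014} call a type space \emph{critical} if it can trap HBA in a set of non-terminal states, although the task can be solved from these states and HBA believes so too. Corollary~\ref{cor:free} prevents such traps when $\epsilon<p$. The following example shows that the threshold cannot be raised:

\begin{example}\label{ex:critical}
Let $0<v<\gamma$, and take one non-terminal state. Player $i$ has actions L and R, where L terminates exactly if the other player plays B, and R terminates exactly if it plays C. The only user-defined type plays B with probability $p$ and A otherwise, so the confidence is $v$.

If the true type plays C with probability $p$ and A otherwise, then the inaccuracy is $p$. HBA plays L forever under any posterior, while R would solve the task. Hence, the type space is critical. If the true type always plays A, then the inaccuracy is again $p$, and no controller can terminate.
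\end{example}

This example has $K=1$. Thus, having to choose among all mixtures of $K$ types costs time, but it does not reduce the inaccuracy which can be tolerated.

\subsection{LOWER BOUND}

Finally, we show that the time in Theorem~\ref{theo:upper} is needed. A \emph{controller} is any randomised, history-dependent strategy for player $i$. It may be tailored to the game and to $\Theta^*$.

\begin{theorem}\label{theo:lower}
Let $\gamma\ge3/4$, $0<v\le2^{-8}$, $0<\alpha\le1$ and $K\ge(\alpha\lambda v)^{-4}$. There is a finite task with $K$ types and confidence $v$ in which, for every controller, some fixed true type with inaccuracy at most $(1-\alpha)p$ gives
\[
 \E[\tau]\ \ge\ 2^{-14}\,\frac{\ln K}{\alpha\lambda^2v}.
\]
\end{theorem}

\begin{proof}
Put $\epsilon=(1-\alpha)p$, $\gamma'=\gamma(1-\epsilon)$ and $\lambda'=1-\gamma'$. Then
\[
 \lambda'=\lambda+\gamma\epsilon=\lambda\,\frac{1-\alpha v}{1-v},
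\]
so $\lambda\le\lambda'\le\sqrt2\,\lambda\le1/2$. Let $\ell=\lfloor1/\lambda'\rfloor\ge2$ and $\mu=256\,\alpha v/\ell$. We have $\mu\ell\le1$, $\mu\le1/2$ and $\mu\ge\alpha\lambda v$, and hence $K\ge\mu^{-4}$.

\emph{The game.} Play proceeds in rounds of $\ell+1$ steps. In the first step of a round, player $i$ names some $x\in[K]$ and the other player announces a set $D\subseteq[K]$. The state records $x$, $D$ and the position in the round. In each of the remaining $\ell$ steps, the other player says \textsc{yes} or \textsc{no}, and \textsc{yes} ends the game. In any step, it can also end the game by playing \textsc{stop}.

The \emph{basic type} $\theta\in[K]$ announces a set which omits $\theta$ and contains each other element independently with probability $\mu$. It says \textsc{yes} exactly if $\theta\in D\cup\{x\}$, and it never plays \textsc{stop}. The user-defined type $\theta$ plays \textsc{stop} with probability $\epsilon$ in each step, and otherwise acts as the basic type $\theta$. The true type is a basic type $\theta^\circ$, so the inaccuracy is at most $\epsilon$.

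\emph{Confidence.} Fix a belief $b$, and let player $i$ always name an $x$ of largest weight. First consider basic types, drawn from $b$ in each step. A full round then ends the game with probability at least $1-\E[e^{-\ell\,b(D\cup\{x\})}]$. We use the inequality $1-e^{-y}\ge y/2$ for $y\in[0,1]$.

If $b(x)\ge\mu$, this probability is at least $\mu\ell/2$. Otherwise, $\ell b(\theta)\le1$ and $b(\theta)\le1/2$ for all $\theta$. Given the announcing type $\theta'$, we then have
\[
 \E\big[e^{-\ell\,b(D)}\big]=\prod_{\theta\ne\theta'}\Big(1-\mu\big(1-e^{-\ell b(\theta)}\big)\Big)\le e^{-\mu\ell(1-b(\theta'))/2}\le e^{-\mu\ell/4}\le1-\frac{\mu\ell}{8}.
\]
From any history, the next full round is over within $2\ell+1\le5/(2\lambda')$ steps, and $(\gamma')^{1/\lambda'}\ge1/4$. Hence, the remaining time $\tau_0$ against basic types satisfies
\[
 \E\big[(\gamma')^{\tau_0}\big]\ge\frac1{32}\cdot\frac{\mu\ell}{8}=\alpha v .
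\]
Against the user-defined types, the remaining time is $\min\{\tau_0,G\}$, where $G$ is an independent geometric time with success probability $\epsilon$. We have $\E[\gamma^G]=\gamma\epsilon/\lambda'=1-\lambda/\lambda'$. Since $G$ is memoryless,
\[
 \E\big[\gamma^{\min\{\tau_0,G\}}\big]=\E[\gamma^G]+\big(1-\E[\gamma^G]\big)\,\E\big[(\gamma')^{\tau_0}\big]\ \ge\ 1-\frac{\lambda}{\lambda'}(1-\alpha v)=v .
\]

\emph{Time.} Draw $\theta^\circ$ uniformly. The true type never announces itself, so a round ends the game exactly if $x=\theta^\circ$. Let $n=\lfloor\ln K/(4\mu)\rfloor\ge1$, and draw the announcements $D_1,\dots,D_n$ in advance. Until termination, the controller sees only these sets and the answer \textsc{no}. Therefore, its first $n$ names along the non-terminating run are functions of $D_1,\dots,D_n$ and its random bits.

The announcements have the same likelihood under all types in $U=[K]\setminus\bigcup_rD_r$, and zero likelihood under the others. Given the announcements, $\theta^\circ$ is thus uniform on $U$. Moreover, $|U|-1$ is binomial with parameters $K-1$ and $z=(1-\mu)^n$, which gives $\E[1/|U|]=(1-(1-z)^K)/(Kz)$. As $z\ge e^{-2\mu n}\ge K^{-1/2}$ and $1/\mu\le K^{1/4}$, the game ends within $n$ rounds with probability at most
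\[
 \E\Big[\frac{n}{|U|}\Big]\le\frac{n}{Kz}\le\frac{\ln K}{4K^{1/4}}\le\frac1e<\frac12 .
\]
Using $n\ge\ln K/(8\mu)$ and $\ell(\ell+1)\ge1/(2\lambda'^2)\ge1/(4\lambda^2)$, we conclude that some $\theta^\circ$ has
\[
 \E[\tau]\ \ge\ \frac{n(\ell+1)}{2}\ \ge\ \frac{\ell(\ell+1)\ln K}{2^{12}\,\alpha v}\ \ge\ 2^{-14}\,\frac{\ln K}{\alpha\lambda^2v}.\qedhere
\]
\end{proof}

For each fixed $\alpha$, Theorems~\ref{theo:upper} and~\ref{theo:lower} agree up to a constant factor, jointly in $K$, $\gamma$ and $v$. This has two consequences. Firstly, no amount of explicit exploration or belief-space planning improves on the worst-case order achieved by best responses to the sceptical posterior. Secondly, for $\alpha=1$ the hard instance has one fixed true type which belongs to $\Theta^*$. In the worst case, then, mixing, correlation and inaccuracy up to $p/2$ together cost only a constant factor more than the simplest setting.

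\section{CONCLUSION}

This paper asked which posterior lets a best-response learner solve its task soonest. The answer is not an estimator of the other agents' types: every task-blind posterior can need polynomially many steps in $K$. A posterior which discounts optimistic types needs $O(\ln K/((1-\gamma)^2v))$ steps, and this order is optimal among all controllers in the range of Theorem~\ref{theo:lower}. We also gave a numerical answer to the question of how accurate the types must be. An error below $(1-\gamma)v/(\gamma(1-v))$ suffices, however many types there are, and an error of that size does not.

Some questions remain open. As the inaccuracy $(1-\alpha)p$ approaches the threshold, our upper bound grows as $\alpha^{-2}$ and our lower bound as $\alpha^{-1}$, and we have not determined the correct rate. Our analysis does not cover $\gamma=1$ or approximate planning. Lastly, the sceptical posterior stores one weight per joint type, and it would be useful to know whether a factored version can retain its guarantees.

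\end{document}
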